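# The Price of Lifted Policies in Distributionally Robust Mixed-Integer Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—As breakpoints are added, lifted control policies converge to policies that are additive in the disturbance coordinates. This paper determines how far that limit is from causal feedback for controllable time-invariant linear systems with box-supported disturbances. We let the integer controls be sums of functions of $k$ coordinates, leave the continuous controls unrestricted, and study the smallest bound on states and inputs that can be guaranteed over $T$ stages. Under feedback this bound is independent of $T$. For rational systems and $k=1$, it is bounded, of order $\log T$, or of order $T$, according to an explicit spectral test. In the last case it is $\Theta(1+T/k)$ for every $k$, and no axis-parallel lifting of polynomial size gains more than a logarithmic factor. For a planar rotation of order $m\ge3$ with one integer input, it is $\Theta(1+T^{2/\varphi(m)}/k)$, where $\varphi$ is Euler's totient. We also derive gaps in the Wasserstein robust cost for unstable systems and for an inventory problem.

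**Index Terms**—Distributionally robust control, mixed-integer control, lifted control policy, lower bounds.

## I. Introduction

Distributionally robust control optimizes a causal policy against all distributions in an ambiguity set, often a Wasserstein ball around the data [2]. Policies are infinite-dimensional, so computation relies on a parameterized class. Lifting supplies such a class for both continuous [3] and integer [4] decisions.

Ma, Ning, Du, and Shi [1] applied the lifted control policy (LCP) to distributionally robust mixed-integer control (DRMIC). Under regularity conditions, they proved that its value converges to that of the best *additive* policy. For a simplified problem with Lipschitz continuous controls only, they also obtained a tight rate. Both results use additive policies as the benchmark. They leave open whether the benchmark can be replaced by the true optimum, and whether adding products of lifted coordinates would close the gap.

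The closest limitation results concern continuous decisions. Affine policies can lose a factor that grows with the dimension of a two-stage problem [5]. With their standard outer approximation, the lifted rules of [3] do no better than affine rules in robust problems [6]. In quantized control, arithmetic properties of the dynamics are known to govern the density of reachable sets [7], [8]. We know of no earlier result that determines the loss of lifted integer policies as a function of the horizon for each fixed system.

We measure this loss by $H_k(T)$, the smallest bound on states and inputs attainable when the integer controls contain interactions among at most $k$ disturbance coordinates. The continuous controls are unrestricted. Every LCP of [1] has $k=1$, whereas unrestricted feedback attains a constant bound. The answer depends on the set $\Sigma$ of eigenvalues that the disturbance excites and the continuous input cannot reach. Let $\rho$ be their largest modulus. For controllable time-invariant systems, we prove the following.

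| Case | System data | Order of $H_k(T)$ |
|---|---|---|
| $\rho<1$ | real | bounded |
| $\rho=1$, no root of unity in $\Sigma$ | rational | between $1+\frac{\log T}{k\log(k+1)}$ and $1+\frac{\log T}{k}$ |
| $\Sigma$ contains a root of unity | rational | $1+T/k$ |
| $\rho>1$ | real | $1+T/k$ |
| oscillator (5), rotation of order $m\ge3$ | real | $1+T^{2/\varphi(m)}/k$ |

Our contributions are these.

- We classify all controllable rational systems, sharply in $T$ for each $k$. The dependence on $k$ is also sharp, apart from the factor $\log(k+1)$ in the second row.
- In the two linear cases, integer controls built from $P$ box indicators, of any interaction order, need a bound $\Omega(T/\log P)$.
- If $\rho>1$, the integer inputs are bounded, and $k=o(T)$, the Wasserstein robust cost grows at the same exponential rate as with no integer input.
- For lot ordering without continuous orders, the necessary storage capacity is exactly $\lceil T/k\rceil$.

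Section II sets up the problem, and Section III introduces policies of order $k$. Section IV proves the lower bounds, and Section V constructs the policies that give the upper bounds. Section VI treats the inventory problem, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the $\infty$-norm or its operator norm, $[N]=\{1,\dots,N\}$, and $\mathrm{rd}(\cdot)$ rounds each coordinate to a nearest integer. Always $T\ge2$ and $k\ge1$. Constants in $\lesssim$, $\gtrsim$, $\asymp$, and constants named $\kappa$, may depend on the system and other fixed parameters. They never depend on $T$, $k$, $P$, the data, or the policy.

## II. Problem Statement

We study the time-invariant form of the model in [1]:
$$x_{t+1}=Ax_t+Bu_t+C\gamma_t+D\xi_t,\qquad x_1=0,\quad t\in[T].\tag{1}$$
Here $u_t\in\mathbb R^{n_u}$, $\gamma_t\in\mathbb Z^{n_\gamma}$, and $\xi=(\xi_1,\dots,\xi_T)\in\Xi=[0,1]^{n_\xi T}$. A policy $\pi$ specifies $u_t$ and $\gamma_t$ as bounded Borel functions of $\xi_1,\dots,\xi_t$. The system is *rational* if its four matrices are rational.

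**Assumption 1.** The pair $(A,[B\ \,C])$ is controllable.

This assumption holds throughout. The *peak* of a policy is
$$H(\pi)=\sup_{\xi\in\Xi}\max_{t\in[T]}\max\{\|x_{t+1}\|,\|u_t\|,\|\gamma_t\|\}.\tag{2}$$
An upper limit on $H(\pi)$ is a hard linear constraint of the type used in [1]. A lower bound on the peak therefore certifies infeasibility for every ambiguity set.

For statements about cost we use
$$J(\pi)=\sup_{\mathbb P\in\mathscr B}\mathbb E_{\mathbb P}\sum_{t=1}^T\big(\|x_{t+1}\|+\|u_t\|+\|\gamma_t\|\big),\tag{3}$$
where $\mathscr B$ is the type-1 Wasserstein ball, for the 1-norm, of radius $\theta>0$ around an empirical distribution $\widehat{\mathbb P}$. Since $\Xi$ has diameter $n_\xi T$, this ball contains $(1-\tau)\widehat{\mathbb P}+\tau\mathbb Q$ for every distribution $\mathbb Q$ on $\Xi$, where $\tau=\min\{1,\theta/(n_\xi T)\}$.

Choose Kalman coordinates $x=(x',y)$ in which the reachable subspace of $(A,B)$ is $\{y=0\}$. For rational systems, take them rational. The component $y\in\mathbb R^n$ obeys
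$$y_{t+1}=\bar Ay_t+\bar C\gamma_t+\bar D\xi_t,\tag{4}$$
and $(\bar A,\bar C)$ is controllable by Assumption 1.

**Definition 1 (Residual Spectrum).** Let $W$ be the reachable subspace of $(\bar A,\bar D)$. The residual spectrum $\Sigma$ is the set of eigenvalues of $\bar A|_W$, and $\rho$ is their largest modulus. We set $\rho=0$ if $W=\{0\}$.

We also consider the following oscillator on $\mathbb R^2=\mathbb C$, with a scalar integer input, a scalar disturbance, and no continuous input:
$$z_{t+1}=\zeta z_t+\gamma_t+\xi_t,\qquad |\zeta|=1,\quad \zeta\notin\mathbb R.\tag{5}$$
It satisfies Assumption 1 and has $\Sigma=\{\zeta,\bar\zeta\}$.

## III. Lifted Control Policies of Order $k$

### A. Interaction Order

**Definition 2.** A function has *order $k$* if it is a finite sum of bounded Borel functions, each depending on at most $k$ scalar coordinates. A policy has order $k$ if every component of every $\gamma_t$ does. We write $H_k(T)$ for the infimum of $H(\pi)$ over such policies, and $H_\infty(T)$ for the infimum over all policies.

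The integer LCP of [1] is affine in the indicators $\mathbb 1\{\xi_{t,i}\ge w\}$, so it has order 1 for every choice of breakpoints $w$. Allowing products of up to $k$ indicators gives order $k$.

Order is preserved by linear combinations and by freezing coordinates. A polynomial of degree $j$ in a function of order $k$ has order $jk$.

### B. Sensitivity to One Disturbance

Let $\xi_1,\dots,\xi_N$ be independent scalar random variables. Let $\xi^s$ be $\xi$ with $\xi_s$ replaced by an independent copy $\xi_s'$, and put $\Delta_sf=f(\xi)-f(\xi^s)$. Write $\xi^{s\to a}$ when $\xi_s$ is replaced by a given value $a$.

The next lemma collects the tools we need. Its first three parts start from the standard bound of total influence by degree [9, Ch. 8]. The last part uses the Markov-inequality argument of [10].

**Lemma 1.** Let $f$ have order $k$, and let $L>0$.

(a) If $0\le f\le R$, then $\sum_s\mathbb P(|\Delta_s\sqrt f|\ge L)\le4k\sqrt R/L$.

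(b) If $|f|\le H$, then $\sum_s\mathbb P(|\Delta_sf|\ge L)\le16kH/L$.

(c) If $|f|\le H$ and $f$ is integer-valued, then $\sum_s\mathbb E|\Delta_sf|^{1/2}\le48kH$.

(d) If $|f|\le H$, then $\sum_s\sup_a|f(\xi^{s\to a})-f(\xi)|\le4k^2H$ at every $\xi$.

*Proof.* (a) Suppose $g$ has order $r$ and $|g|\le1$. Its orthogonal Hoeffding (Efron–Stein) components $g_S$ vanish for $|S|>r$, so
$$\sum_s\mathbb E(\Delta_sg)^2=2\sum_S|S|\,\mathbb Eg_S^2\le2r.\tag{6}$$

We may assume $R>0$ and $\eta:=L/\sqrt R\le1$. Write $f=R\sin^2\psi$ with $\psi\in[0,\pi/2]$. The function $g_j=\cos2j\psi$ is a Chebyshev polynomial in $1-2f/R$, so it has order $|j|k$. Put $\psi'=\psi(\xi^s)$, $\alpha=\psi-\psi'$, and $\beta=\psi+\psi'$. Then
$$(\Delta_sg_j)^2=1-\cos2j\alpha-\cos2j\beta+\tfrac12\cos4j\psi+\tfrac12\cos4j\psi'.$$
Let $q=\lceil2/\eta\rceil\le3/\eta$, and recall the Fejér kernel
$$F(x)=\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)\cos2jx=\frac{\sin^2qx}{q\sin^2x}\ge0.$$
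If $|\Delta_s\sqrt f|\ge L$, then $\sin\beta\ge|\sin\alpha|\ge|\sin\psi-\sin\psi'|\ge\eta$. On this event,
$$\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)(\Delta_sg_j)^2\ge q-F(\alpha)-F(\beta)\ge q-\frac2{q\eta^2}\ge\frac q2.$$
By (6), the expectation of the left side, summed over $s$, is at most $2k(q^2-1)/3$. The probabilities therefore sum to at most $4kq/3\le4k/\eta$.

(b) Apply (a) to $f+H$ with $R=2H$, using $|\Delta_sf|\le2\sqrt R\,|\Delta_s\sqrt{f+H}|$.

(c) We have $\mathbb E|\Delta_sf|^{1/2}\le\sum_{j\ge1}j^{-1/2}\,\mathbb P(|\Delta_sf|\ge j)$. Now use (b) and $\sum_j j^{-3/2}<3$.

(d) Fix values $a_s$ and a set $S$. Replace each $\xi_s$, $s\in S$, by $a_s$ independently with probability $p$. The mean of $f$ is a polynomial in $p$ of degree at most $k$, bounded by $H$ on $[0,1]$. Its derivative at $0$ is $\sum_{s\in S}(f(\xi^{s\to a_s})-f(\xi))$. By Markov's polynomial inequality, this has modulus at most $2k^2H$. Apply this bound separately to the positive and the negative differences. ∎

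For an integer vector $g$, put $w(g)=\sum_l|g_l|^{1/2}$.

**Lemma 2.** For $M>0$, at most $\exp(\kappa M\log(e+U/M))$ vectors $g\in\mathbb Z^U$ satisfy $w(g)\le M$, where $\kappa$ is absolute.

*Proof.* Let $\sigma=\log(e+U/M)\ge1$ and $\kappa_0=2\sum_{j\ge1}e^{1-\sqrt j}$. The count is at most
$$e^{\sigma M}\Big(1+2\sum_{j\ge1}e^{-\sigma\sqrt j}\Big)^U\le\exp(\sigma M+\kappa_0Ue^{-\sigma}),$$
and $Ue^{-\sigma}\le M$. ∎

## IV. Performance Analysis

This section addresses two questions.

1. For which systems must the peak of a low-order policy grow linearly with the horizon?
2. How slowly can it grow when $\rho=1$?

Three observations are used throughout. First, if $W\ne\{0\}$, every policy has $H(\pi)\gtrsim1$. Indeed, $H(\pi)<1$ forces $\gamma=0$, and then $y_2=\bar D\xi_1$ with $\bar D\neq0$. This gives the additive constants in our bounds and lets us assume that $T$ is large.

Second, if $\rho>0$, some column $d$ of $\bar D$ satisfies
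$$\|\bar A^jd\|\gtrsim\rho^j\quad\text{for all }j\ge0.\tag{7}$$
To see this, take a left eigenvector of $\bar A|_W$ for an eigenvalue of modulus $\rho$. It cannot vanish on all columns of $\bar D$, since their orbits span $W$.

Third, having chosen a column $d$, we set the other disturbance channels to zero and write $\xi_s$ for the remaining scalar disturbance at time $s$. For $g=(g_1,\dots,g_T)\in\mathbb Z^{n_\gamma T}$, define
$$\Psi_s(a,g)=a\bar A^{T-s}d+\sum_{t=1}^T\bar A^{T-t}\bar Cg_t.$$
Then (4) gives
$$\Delta_sy_{T+1}=\Psi_s(\xi_s-\xi_s',\Delta_s\gamma).\tag{8}$$
If $\gamma$ has order $k$, so does $y_{T+1}$, whatever the continuous controls are. Also $\|y_{T+1}\|\lesssim H(\pi)$.

### A. Linear Lower Bounds

We first find a disturbance amplitude that integer inputs cannot cancel cheaply. Part (a) is a volume count of the kind used in data-rate theorems [11].

**Lemma 3.** (a) Let $\rho>1$ and $0<\eta<1/2$. There are a column $d$ and $\varepsilon\in(0,1]$ such that, for every large $T$, some $a\in(0,1]$ satisfies
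$$\|\Psi_s(\pm a,g)\|\ge\rho^{(1-2\eta)T}\quad\text{whenever }s\le\eta T\text{ and }w(g)\le\varepsilon T.$$

(b) Let the system be rational and let $\Sigma$ contain a root of unity. There are a column $d$ and $a,\varepsilon\in(0,1]$ with $\|\Psi_s(\pm a,g)\|\ge\varepsilon$ for all $T$, $s\in[T]$, and $g$.

*Proof.* Since $\Psi_s(-a,g)=-\Psi_s(a,-g)$, it suffices to treat the plus sign.

(a) Choose $d$ as in (7). Each pair $(s,g)$ excludes a set of values $a$ of length $\lesssim\rho^{-\eta T}$. By Lemma 2, there are at most $T\exp(\kappa\varepsilon T\log(e+n_\gamma/\varepsilon))$ pairs. For small $\varepsilon$, this is at most $T\rho^{\eta T/2}$. The total excluded length thus tends to zero.

(b) Let $\chi$ be the cyclotomic polynomial of the root of unity. Primary decomposition over $\mathbb Q$ gives a rational projection $\Pi$ onto $X=\ker\chi(\bar A)^n$ that commutes with $\bar A$. Since $\Pi W\ne\{0\}$, some column has $\Pi d\ne0$.

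Let $\Lambda$ be the group generated by the forward $\bar A$-orbits of $\Pi d$ and of the columns of $\Pi\bar C$. On $X$, the map $\bar A$ is annihilated by $\chi^n$, a monic integer polynomial with constant term $\pm1$. Hence $\Lambda$ is generated by finitely many rational vectors, so it is discrete, and $\bar A\Lambda=\Lambda$.

Choose a positive integer $q$ with $\Pi d/q\notin\Lambda$, and put $a=1/q$. Then $\Pi\Psi_s(a,g)$ lies in $q^{-1}\Lambda\setminus\Lambda$, a set at positive distance from zero. ∎

**Theorem 1 (Order and Size).** Suppose that $\rho>1$, or that the system is rational and $\Sigma$ contains a root of unity.

(i) $H_k(T)\gtrsim1+T/k$.

(ii) If all integer controls of $\pi$ lie in the linear span of $P\ge2$ indicators of axis-parallel boxes, then $H(\pi)\gtrsim T/\log P$.

*Proof.* Let $N=\lfloor T/4\rfloor$. Take $d,a,\varepsilon$ from Lemma 3, with $\eta=1/4$ in case (a), and set $\xi_s=0$ for $s>N$.

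Suppose that $\gamma$ has order $k$ on some face of the cube $\{0,a\}^N$ with at least $N/2$ free coordinates. Give that face the uniform distribution. For each free $s$, we have $\xi_s-\xi_s'=\pm a$ with probability $1/2$. In that event, (8) and Lemma 3 give $\|\Delta_sy_{T+1}\|\ge\varepsilon$ or $w(\Delta_s\gamma)>\varepsilon T$. Therefore
$$\frac N4\le\sum_s\mathbb P(\|\Delta_sy_{T+1}\|\ge\varepsilon)+\frac1{\varepsilon T}\sum_s\mathbb E\,w(\Delta_s\gamma)\lesssim kH(\pi).\tag{9}$$
The last step applies Lemma 1(b) to the $n$ components of $y_{T+1}$ and Lemma 1(c) to the $n_\gamma T$ components of $\gamma$. Taking the whole cube proves (i).

For (ii), we use a random restriction, as in circuit complexity [12]. Independently leave each coordinate free with probability $1/2$, and fix it to each of $0$ and $a$ with probability $1/4$. Put $k=\lceil\log(4P)/\log(4/3)\rceil$.

On the cube, a box indicator is either zero or prescribes the values of some number $\ell$ of coordinates. If $\ell\le k$, it has order $k$. If $\ell>k$, it vanishes on the random face except with probability $(3/4)^\ell\le1/(4P)$. At least $N/2$ coordinates are free with probability at least $1/2$. Some face therefore meets the conditions of (9), with $k\lesssim\log P$. ∎

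Without state constraints, the loss appears in the robust cost.

**Theorem 2 (Wasserstein Cost).** Let $\rho>1$, and fix $\theta>0$ and $\Gamma\ge0$. Let $J_k^*(T)$ be the infimum of (3) over policies of order $k$ with $\|\gamma_t\|\le\Gamma$ on $\Xi$ for all $t$. For arbitrary data and any $k=o(T)$,
$$\lim_{T\to\infty}\frac1T\log J_k^*(T)=\log\rho.$$
If $\Gamma$ exceeds a constant of the system, the optimum without the order restriction is $O(T)$.

*Proof.* Fix $\eta\in(0,1/2)$, take $d,a,\varepsilon$ from Lemma 3(a), and let $N=\lfloor\eta T\rfloor$. Under the uniform distribution on $\{0,a\}^N$, with later disturbances zero, Lemma 1(c) gives
$$\sum_s\mathbb E\,w(\Delta_s\gamma)\le48k\Gamma n_\gamma T<\varepsilon TN/2$$
for large $T$. Hence, along some edge of the cube, $\gamma$ changes by a vector $g$ with $w(g)\le\varepsilon T$. One endpoint $\xi^*$ of this edge has $\|x_{T+1}\|\gtrsim\rho^{(1-2\eta)T}$.

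The ball $\mathscr B$ contains a distribution with mass $\gtrsim1/T$ at $\xi^*$. Letting $T\to\infty$ and then $\eta\to0$ proves the lower bound. The two upper bounds follow from the policies in the proof of Theorem 5 below. The choice $\gamma=0$ costs $\lesssim T^{n+1}\rho^T$, and rounded feedback has bounded peak. ∎

### B. Lower Bounds on the Unit Circle

In both proofs below, $\xi_1,\dots,\xi_T$ are independent and uniform on $[0,1]$, and $s$ is independent and uniform on $[T]$. The policy has order $k$ and peak $H$. We put $M=\kappa kH\ge1$ for a sufficiently large constant $\kappa$.

**Theorem 3.** If $\rho=1$, then $H_k(T)\gtrsim1+\dfrac{\log T}{k\log(k+1)}$.

*Proof.* Choose $d$ as in (7). Let $U(s,\xi)$ be the set of components of $\gamma$ that are not almost everywhere constant on the line through $\xi$ in direction $s$. Almost surely, $\Delta_s\gamma$ is supported in $U(s,\xi)$.

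For fixed $\xi$, integrality and Lemma 1(d) show that each component belongs to $U(s,\xi)$ for at most $4k^2H$ values of $s$. Thus $\mathbb E|U|\le4n_\gamma k^2H$. Parts (c) and (b) of Lemma 1 give
$$\mathbb E\,w(\Delta_s\gamma)\lesssim kH,\qquad\mathbb P(\|\Delta_sy_{T+1}\|>M/T)\lesssim kH/M.$$
So, with probability at least $1/2$,
$$|U(s,\xi)|\le kM,\qquad w(\Delta_s\gamma)\le M,\qquad\|\Delta_sy_{T+1}\|\le M/T.$$

Condition on $(s,\xi)$ with $|U(s,\xi)|\le kM$. Lemma 2 leaves at most $\exp(\kappa'M\log(e+k))$ possible values of $\Delta_s\gamma$. By (7) and (8), each confines $\xi_s'$ to a set of length $\lesssim M/T$. Hence
$$T\lesssim M\exp(\kappa'M\log(e+k)),$$
which gives $\log T\lesssim M\log(k+1)$. ∎

**Theorem 4.** If $\zeta$ in (5) is a primitive $m$th root of unity with $m\ge3$, then $H_k(T)\gtrsim1+T^{2/\varphi(m)}/k$.

*Proof.* Put $\nu=\varphi(m)/2$. We may assume $M\le T$. For $j\in[m]$, the function $F_j=\sum_{t\equiv j\ (\mathrm{mod}\ m)}\gamma_t$ has order $k$ and is bounded by $TH$. By Lemma 1(b), with probability at least $1/2$,
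$$\max_j|\Delta_sF_j|\le M,\qquad|\Delta_sz_{T+1}|\le M/T.$$
The dynamics give
$$\zeta^{s-T}\Delta_sz_{T+1}=\xi_s-\xi_s'+\alpha,\qquad\alpha=\sum_{j=1}^m\zeta^{s-j}\Delta_sF_j.$$
The number $\beta=\alpha+\bar\alpha$ is an algebraic integer of the real field $\mathbb Q(\zeta+\bar\zeta)$, which has degree $\nu$. On the event above,
$$|\xi_s-\xi_s'+\beta/2|\le M/T,\qquad|\beta|\le4,$$
and all conjugates of $\beta$ have modulus at most $2mM$.

The difference of two distinct such numbers has a nonzero integer norm, so its modulus is at least $(4mM)^{1-\nu}$. There are thus $\lesssim M^{\nu-1}$ possible values of $\beta$. Since $\xi_s-\xi_s'$ has density at most 1, we obtain $1\lesssim M^\nu/T$. ∎

## V. Solution Methodology

We now construct the policies. Each block of $k$ disturbances gets its own integer controller. Where possible, that controller drives the block's residual close to zero and then switches off.

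### A. Superposition of Blocks

**Theorem 5.** Every system satisfies $H_k(T)\lesssim1+T/k$ and $H_\infty(T)\lesssim1$. If $\rho<1$, then $H_1(T)\lesssim1$.

*Proof.* The $x'$-subsystem is controllable by $u$. A stabilizing feedback $u_t=Kx_t'$ therefore gives
$$H(\pi)\lesssim1+\sup_{\xi,t}\big(\|y_{t+1}\|+\|\gamma_t\|\big).\tag{10}$$
It remains to control (4). If $\rho<1$, take $\gamma=0$.

In general, split each disturbance channel into $\lceil T/k\rceil$ blocks of $k$ consecutive stages, the last possibly shorter. For each block, run a copy of (4) from zero, driven only by that block. In each copy, use the input $\mathrm{rd}(\bar Ky)$, where $\bar A+\bar C\bar K$ is Schur stable. Every copy then has bounded states and inputs.

Apply the sum of these inputs to the true system. This policy is causal and has order $k$, and its state $y$ is the sum of the states of the copies. The bound follows, and $k=T$ gives $H_\infty(T)\lesssim1$. ∎

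We use the following refinement twice. Suppose that each copy has bounded states and inputs during its block and for $N$ further stages. Suppose that afterwards it has zero input and state $\lesssim\delta\le1$. At any time, $\lesssim1+N/k$ copies are active, so the summed states and inputs are
$$\lesssim1+\frac Nk+\frac{T\delta}k.\tag{11}$$

### B. Rational Systems Without Roots of Unity

Algebraic numbers with all conjugates on the unit circle also appear in the study of expansions with bounded digits [13]. Here we need bounded states and an exponential rate of approximation.

**Lemma 4.** Let $G\in\mathbb Q^{r\times r}$ have all eigenvalues on the unit circle, none a root of unity. Let $\|z_0\|\le1$ and $0<\delta\le1/2$. Then $z_t=Gz_{t-1}+v_t$ can be steered to $\|z_N\|\le\delta$ by inputs $v_t\in\mathbb Z^r$, with $N\lesssim\log(1/\delta)$ and all states and inputs $\lesssim1$.

*Proof.* We first show that $\mathbb Z[G]$ is dense in $\mathbb R[G]$. Let $\mathcal L$ be the group of real linear functionals on $\mathbb R[G]$ that are integer-valued on $\mathbb Z[G]$. If density fails, then $\mathcal L\ne\{0\}$, by the structure of closed subgroups of a Euclidean space.

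The group $\mathcal L$ is discrete, because $\mathbb Z[G]$ spans $\mathbb R[G]$. It is invariant under $\ell\mapsto\ell(G\,\cdot)$. In a basis of $\mathcal L$, this map has an integer matrix whose eigenvalues are eigenvalues of $G$. By Kronecker's theorem, an algebraic integer with all conjugates on the unit circle is a root of unity. This contradicts the hypothesis.

We can therefore fix an integer polynomial $p$ with $\|p(G)-I/2\|\le1/4$. The matrix $Q=p(G)$ is invertible and $\|Q\|\le3/4$. Put
$$j=\Big\lceil\frac{\log(1/\delta)}{\log(4/3)}\Big\rceil,\qquad N=j\deg p+1,\qquad h=\mathrm{rd}(-Q^{-j}G^Nz_0).$$
Write $p(X)^j=\sum_{l<N}c_lX^l$. The inputs $v_t=c_{N-t}h$ give $z_N=G^Nz_0+Q^jh$, whose norm is at most $(3/4)^j\le\delta$.

The intermediate states may be large. To reduce them, choose a positive integer $q$ with $qG$ integral. Let $e_t=\mathrm{rd}(z_t/q)$ for $0<t<N$, and let $e_0=e_N=0$. The states $z_t-qe_t$ are bounded and have the same endpoints. They are produced by the integer inputs $v_t-qe_t+qGe_{t-1}$, which are bounded because the states are. ∎

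**Theorem 6.** If the system is rational, $\rho=1$, and $\Sigma$ contains no root of unity, then $H_k(T)\lesssim1+(\log T)/k$.

*Proof.* Split $W=W_-\oplus W_0$ into its strictly stable and unit-circle parts. The roots of an irreducible rational polynomial with a root on the unit circle are closed under inversion. Since $\rho=1$, any such factor of the characteristic polynomial of $\bar A|_W$ has all its roots on the circle. Hence $W_0$ is a rational subspace.

By controllability, $\sum_{j<n}\bar A^j\bar C\,\mathbb Z^{n_\gamma}$ is a rational lattice of full rank in $\mathbb R^n$. Its intersection with $W_0$ has full rank $r=\dim W_0$. Use a basis of this intersection as coordinates on $W_0$, and let $G$ be the rational matrix of $\bar A|_{W_0}$.

For each basis vector, fix an integer input of length $n$ that steers the undisturbed system (4) from zero to that vector. To *launch* $v_t\in\mathbb Z^r$ means to add the corresponding integer combination of these inputs to $\gamma_t,\dots,\gamma_{t+n-1}$, discarding stages after $T$. This operation preserves causality and order.

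Let $D_0$ be the $W_0$-component of $\bar D$, and consider
$$z_{t+1}=Gz_t+v_t+G^{n-1}D_0\xi_t,\qquad z_t=0\ \text{ for }t\le1.\tag{12}$$
The state $y_{t+n}$ is the sum of $z_{t+1}$, the bounded response in $W_-$, and the effect of the launches and the terms $D_0\xi$ at stages $t+1,\dots,t+n-1$. By (10), it suffices to bound $z$ and $v$.

Apply the block construction to (12). During its block, each copy keeps $\|z\|\le1/2$ by rounding. It then applies Lemma 4 with accuracy $T^{-r}$, which takes $N\lesssim\log T$ stages. Since $\|G^j\|\lesssim T^{r-1}$ for $j\le T$, its state stays $\lesssim1/T$ without further input. Now use (11). ∎

### C. Oscillators of Finite Order

**Theorem 7.** If $\zeta$ in (5) is a primitive $m$th root of unity with $m\ge3$, then $H_k(T)\asymp1+T^{2/\varphi(m)}/k$.

*Proof.* Theorem 4 gives the lower bound. Put $\nu=\varphi(m)/2$ and $M=\lceil T^{1/\nu}\rceil$. Each copy uses rounded feedback during its block and ends the block in a state with $|z|\lesssim1$.

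The $(M+1)^{2\nu}$ numbers $\sum_{j<2\nu}b_j\zeta^j$ with integers $0\le b_j\le M$ are distinct and lie in a disk of radius $2\nu M$. By the pigeonhole principle, two of them have a difference $\beta\ne0$ with $|\beta|\lesssim M^{1-\nu}$. All conjugates of $\beta$ have modulus $\lesssim M$.

The Minkowski embedding, with the identity as its first coordinate, maps $\mathbb Z[\zeta]$ onto a full-rank lattice in $\mathbb C^\nu$. Choose $\omega\in\mathbb Z[\zeta]$ whose image is within bounded distance of $(-z/\beta,0,\dots,0)$, and set $\alpha=\beta\omega$. Then $|z+\alpha|\lesssim M^{1-\nu}$, so $|\alpha|\lesssim1$, and all conjugates of $\alpha$ have modulus $\lesssim M$. Hence $\alpha=\sum_{j=0}^{m-1}c_j\zeta^j$ with integers $|c_j|\lesssim M$.

Spread this correction over $M$ periods of $m$ stages. At position $m-j$ of period $l$, apply the bounded input
$$\lfloor lc_j/M\rfloor-\lfloor(l-1)c_j/M\rfloor.$$
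After $l$ periods, the state is
$$z+\sum_j\lfloor lc_j/M\rfloor\zeta^j=z+\frac lM\alpha+O(1).$$
All states are therefore bounded, and the final state is exactly $z+\alpha$. Its modulus is constant thereafter. Use (11) with $N=mM$ and $\delta=M^{1-\nu}$. ∎

Theorems 1, 3, 5, and 6 combine into the classification.

**Corollary 1.** Fix $k$. For every system satisfying Assumption 1, $H_k(T)$ is bounded in $T$ if and only if $\rho<1$. If the system is rational and $\rho\ge1$, then $H_k(T)=\Theta(\log T)$ when $\rho=1$ and $\Sigma$ contains no root of unity, and $H_k(T)=\Theta(T)$ otherwise. Here the constants may depend on $k$.

For the oscillator (5), nearby angles can thus have very different prices.

| Rotation angle | $45^\circ$ | $360^\circ/7\approx51.4^\circ$ | $\arccos(3/5)\approx53.1^\circ$ | $60^\circ$ |
|---|---|---|---|---|
| Order of $H_1(T)$ | $T^{1/2}$ | $T^{1/3}$ | $\log T$ | $T$ |

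**Remark 1.** The upper bounds hold with finitely many breakpoints. Feed the integer controller with disturbances quantized on a grid fine enough that $y$ changes by at most 1. Each block input is then an integer combination of products of at most $k$ breakpoint indicators.

The continuous control in (10) is linear in past disturbances and integer inputs. It therefore uses these indicators too, as do the discontinuous rules of [14]. The continuous LCP of [1] does not use them. So all our lower bounds apply to the class of [1], while we claim the upper bounds for that exact class only when $k=1$ and either $B=0$ or $\rho<1$.

## VI. Inventory Example

We specialize the inventory problem of [1] to a single unit lot and demands $\xi_t\in[0,1]$, and we add a booking limit $\bar u$:
$$x_t=x_{t-1}+u_{t-1}+\gamma_t-\xi_t\ge0,\qquad x_0=0,\quad\gamma_t\in\{0,1\},\quad0\le u_{t-1}\le\bar u.$$
The order $u_{t-1}$ depends only on the first $t-1$ demands. The stage cost is $x_t+bu_{t-1}+c\gamma_t$, with fixed $b,c\ge0$. In this section, $J$ is the worst-case expected total of these costs over $\mathscr B$.

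**Theorem 8.** (i) Every feasible policy of order $k$ has $\sup_\xi x_t\ge\lceil t/k\rceil-(t-1)\bar u$. Some feasible policy of order $k$ has $u=0$ and $x_t<\lceil t/k\rceil$ for all $t$. Thus, for $\bar u=0$, the least storage capacity is exactly $\lceil T/k\rceil$.

(ii) Let $\bar u\le2^{-10}/k$. Every feasible policy in which both $u$ and $\gamma$ have order $k$ satisfies $J\gtrsim T\min\{\theta,T\}/k^2$. If $\mathscr B$ contains the uniform distribution, then $J\gtrsim T^2/k^2$. The policy in (i) has $J\lesssim T+T^2/k$, and the unrestricted optimum is $\lesssim T$.

*Proof.* (i) Let $X=\sum_{s\le t}(\gamma_s-\xi_s)$ and $r=\lceil t/k\rceil$. Suppose that $X$ takes values in $[h,h+\ell]$ with $\ell<r$. Under independent uniform demands, let $Y\in[h-1,h)$ be congruent to $X$ modulo 1.

The variable $Y$ is uniform and independent of any $t-1$ of the demands. For $j<r$, the function $X^j$ has order $jk<t$, so
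$$\mathbb E[X^j\mid Y]=\mathbb EX^j.$$
This is a probabilistic form of the Strang–Fix conditions [15], which are known to force support of length at least $r$. We give the short argument.

Put $p_y(x)=\prod_{j=1}^{r-1}(x-y-j)$. Suppose $Y$ lies in the nonempty interval $I=(\max\{h-1,h+\ell-r\},h)$. Then $X\in\{Y+1,\dots,Y+r-1\}$, which is impossible for $r=1$ and gives $p_Y(X)=0$ otherwise. The polynomial $y\mapsto\mathbb E\,p_y(X)$ therefore vanishes almost everywhere on $I$. Its leading coefficient is $\pm1$, a contradiction.

Thus $X$ has oscillation at least $r$. The function $S=x_t-X=\sum_{s<t}u_s$ has oscillation at most $(t-1)\bar u$, and $x_t\ge0$. This proves the lower bound.

For the upper bound, split time into blocks of $k$ stages. Within each block, keep the cumulative number of lots equal to the ceiling of the cumulative demand of that block. The orders are binary, and each block leaves a surplus in $[0,1)$.

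(ii) Take independent uniform demands, $s$ uniform on $[t]$, and any $\mu>\mathbb Ex_t$. We use three estimates.

- The distance from $\xi_s-\xi_s'$ to $\mathbb Z$ is at least $1/8$ with probability $3/4$.
- Lemma 1(b), applied to $S-t\bar u/2$, gives $\mathbb P(|\Delta_sS|\ge1/16)\le128k\bar u\le1/8$.
- Each of $x_t(\xi)$ and $x_t(\xi^s)$ exceeds $8\mu$ with probability at most $1/8$.

With probability at least $3/8$, we therefore have $|\Delta_sx_t|\ge1/16$ and $|\Delta_s\sqrt{x_t}|\ge1/(32\sqrt{8\mu})$. Since $0\le x_t\le2t$, Lemma 1(a) yields
$$3t/8\le512k\sqrt{t\mu}.$$
Hence $\mathbb Ex_t\gtrsim t/k^2$. Sum over $t$, and use either the uniform distribution itself or its mixture with $\widehat{\mathbb P}$ from Section II. The upper bounds follow from (i), with $k=T$ for the unrestricted problem. ∎

The experiments in [1] choose the radius so that the ball contains the generating distribution. With that rule, independent uniform demands, and $\bar u\le2^{-10}$, every feasible LCP for this model loses a factor $\Omega(T)$, however many breakpoints it uses.

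## VII. Conclusion

The additive benchmark of [1] cannot in general be replaced by the true optimum, even up to a constant factor. For controllable time-invariant systems, policies of fixed order keep the peak bounded exactly when the residual spectrum is strictly stable. Otherwise, rational systems pay a logarithmic or a linear price, and oscillators of finite order realize the exponents $2/\varphi(m)$.

Two gaps in the dependence on $k$ remain: the factor $\log(k+1)$ between Theorems 3 and 6, and the factor $k$ in the inventory cost. Our lower bounds concern coordinatewise liftings and their products. They do not cover breakpoints along oblique directions, or the feedback obtained by re-solving at every stage.
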